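\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{strategy}[thm]{Strategy}

\newcommand{\pre}{{\bigcirc}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\req}{\mathsf{req}}
\newcommand{\half}{\lfloor d/2\rfloor}

\title[Sufficient Bounds for $\omega$-Regular Energy Games]{Asymptotically Optimal Sufficient Bounds\\ for $\omega$-Regular Energy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

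\begin{abstract}
In an $\omega$-regular energy game, a system has to satisfy an $\omega$-regular condition without running out of energy. The energy $\mu$-calculus of Amram, Maoz, Pistiner, and Ringert solves such games symbolically once the energy level is truncated at a finite bound. For games with $N$ states and weights in $[-K,K]$, they proved that the bound $(d+1)((N^2+N)m-1)K$ is sufficient, in the sense that it changes no minimum initial credit. Here $m$ and $d$ are the length and the alternation depth of a $\mu$-calculus formula that solves the condition on all game structures.

In this paper, we lower the bound to $(\half+1)rNK$, where $r<m$ is the number of modal operators in the formula. For all fixed $d\ge2$ and $r\ge1$, this is optimal in the worst case over conditions and games, up to a factor that tends to $1$ as $N$ grows. For every fixed Muller condition, we determine the worst-case bound up to an additive $O(K)$. For GR(1), the bound $2(N-1)K$ suffices for any number of assumptions and guarantees. For energy parity games with $n$ states and at most $d$ priorities, $d\ge2$ fixed, both the worst-case bound and the worst-case memory are $(\half+1)nK-O(K)$.
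\end{abstract}

\maketitle

\section{Introduction}

\emph{Energy games}~\cite{CdAHS03,BFL08} model a system that spends and regains a resource while it interacts with an environment. Each transition adds its weight to the \emph{energy level}, which starts at some \emph{initial credit} and must never become negative. In an \emph{$\omega$-regular energy game}, the system must also satisfy an $\omega$-regular condition~\cite{CD12,AMPR20}.

The level may be unbounded, or it may be truncated at an \emph{upper bound} $c$, the capacity of the battery. A bound is \emph{sufficient} if the truncation changes the minimum initial credit of no state.

Sufficient bounds are what allows the \emph{energy $\mu$-calculus} of Amram et al.~\cite{AMPR20} to solve unbounded games. Given a $\mu$-calculus formula that solves the qualitative game, their algorithm evaluates it over functions from states to $\{0,\dots,c\}\cup\{+\infty\}$, and so obtains the minimum credits under the bound $c$. The cost of the evaluation grows with $c$. They prove~\cite[Thm.~4.1]{AMPR20} that
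\begin{equation}\label{eq:old}
(d+1)\big((N^2+N)m-1\big)K
\end{equation}
is sufficient for $N$ states, weights in $[-K,K]$, and a formula of length $m$ and alternation depth $d$. Since $N$ is exponential in the number of Boolean variables of a symbolic game, the quadratic term is expensive.

\emph{Our contributions are the following.}
\begin{enumerate}
\item \textbf{A sufficient bound that is linear in $N$.} The bound
\begin{equation}\label{eq:new}
(\half+1)\,rNK
\end{equation}
is sufficient, where $r$ counts the modal operators of the formula, and finite minimum credits are at most $rNK$ (Thm.~\ref{thm:main}). As $r<m$, Eq.~\ref{eq:new} is smaller than Eq.~\ref{eq:old} by a factor of at least $N+1$.

\item \textbf{A matching lower bound.} For all $d\ge2$, $r,K\ge1$, and $\varepsilon>0$, and all large enough state spaces, there are a game and a formula with $r$ modal operators and alternation depth at most $d$ for which no bound below $(1-\varepsilon)$ times Eq.~\ref{eq:new} is sufficient (Thm.~\ref{thm:lower}). Thus Eq.~\ref{eq:new} is asymptotically optimal, including its leading constant.

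\item \textbf{The leading constant of every Muller condition.} For a Muller condition $\F$, the bound $(h(\F)+1)(N-1)K$ is sufficient, where $h(\F)$ counts alternations between nested accepting and rejecting sets (Thm.~\ref{thm:muller}). For each fixed $\F$, this is optimal up to an additive $O(K)$ (Thm.~\ref{thm:mullerlower}).

\item \textbf{Bound and memory for energy parity games.} For explicit games with $n$ states and $d$ priorities, let $h=\half$. The bound $(n-1+h(n-h))K$ is sufficient, and $(h+1)(n-2h+1)K$ can be necessary if $h\ge1$ and $n\ge2h+2$. The same two numbers, increased by one, bound the worst-case memory of winning strategies (Cor.~\ref{cor:parity} and Thm.~\ref{thm:paritylower}).
\end{enumerate}

To illustrate, consider GR(1) conditions~\cite{BJP12}. The usual formula has alternation depth $3$, and its length grows with the product of the numbers of assumptions and guarantees. By our third result, it can be evaluated with the bound $2(N-1)K$, however long it is. Table~\ref{tab:compare} lists this and other cases.

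\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
Game & Amram et al.~\cite{AMPR20} & This paper\\\hline
symbolic, given by a formula & $(d+1)((N^2+N)m-1)K$ & $(\half+1)rNK$\\
symbolic, GR(1) & $4((N^2+N)m-1)K$ & $2(N-1)K$\\
symbolic, $d$ priorities & $d(N^2+N-1)K$ & $(\half+1)(N-1)K$\\
explicit, $d$ priorities & $d(n-1)K$ & $(n-1+\half(n-\half))K$
\end{tabular}
\medskip
\caption{Sufficient bounds.}\label{tab:compare}
\end{table}

All our upper bounds follow from one lemma, which bounds the required capacity in terms of the nested loops of the game graph (Lem.~\ref{lem:key}). Our lower bounds follow from a small game in which the environment forces the system to traverse the same expensive path several times without recharging (Lem.~\ref{lem:request}).

\subsection{Related Work}

\subsubsection{Energy Games}
Bouyer et al.~\cite{BFL08} introduced truncated energy levels and gave a sufficient bound for games without an $\omega$-regular condition. For such games, Brim et al.~\cite{BCD11} bound the initial credit by summing the largest consumption of each state. We use the same accounting.

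Chatterjee and Doyen~\cite{CD12} proved that credit $(n-1)K$ and memory $ndK$ suffice in energy parity games, and gave one-player games with two priorities that need memory $2(n-1)K+1$. Amram et al.~\cite[Lem.~4.3, Cor.~4.4]{AMPR20} obtained the sufficient bound $d(n-1)K$ and memory $d(n-1)K+1$. These two works are the closest to ours. From the first we take the idea of alternating between recharging and playing a subgame on top of a reserve. From the second we take the use of the model checking game, and the switch of strategies that preserves the initial credit. We know of no earlier lower bound, on either capacity or memory, that grows with the number of priorities in these games.

Such growth needs an adversary. Mayr et al.~\cite[Thm.~8]{MSTW17}, building on work of Chatterjee and Doyen, show that capacity $O(nK)$ suffices for almost-sure storage-parity objectives in Markov decision processes, for any number of priorities. Dziadek et al.~\cite{DFS22} solve one-player $\omega$-regular energy problems in which the bound is part of the input.

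\subsubsection{The $\mu$-Calculus and Muller Conditions}
De Alfaro et al.~\cite{dAHM01} showed that every $\omega$-regular game is solved by a $\mu$-calculus formula. Hausmann and Schr\"oder~\cite{HS21} evaluate nested fixed points over finite lattices with quasipolynomially many iterations, and apply this to the energy $\mu$-calculus and to energy parity games. They take the sufficient bound from~\cite{CD12,AMPR20}, so our results reduce the height of their lattices.

Chains of alternately accepting and rejecting loops are due to Wagner~\cite{Wag79}. Our induction over loops follows the recursion of McNaughton~\cite{McN93} and Zielonka~\cite{Zie98}, in the form that underlies the alternating cycle decomposition~\cite{CCF21}. Our result for Muller conditions is an analogue, for capacity, of the characterization of memory by Dziembowski et al.~\cite{DJW97}.

\section{Preliminaries}

We write $[a,b]$ for the set of integers from $a$ to $b$. Our setting is that of~\cite{AMPR20}.

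\subsection{Weighted Game Structures and Energy Objectives}\label{sec:wgs}

A \emph{game structure} (GS) has a finite set $\V$ of Boolean variables, partitioned into inputs $\mathcal X$ and outputs $\mathcal Y$. Its \emph{states} are the $N=|2^{\V}|$ assignments to $\V$. It also has relations $\rho^e\subseteq 2^{\V}\times2^{\mathcal X}$ and $\rho^s\subseteq2^{\V}\times2^{\V}$, and an $\omega$-regular condition $\varphi$ over $2^{\V}$. In a state $s$, the environment picks an input $x$ with $(s,x)\in\rho^e$. The system then picks the next state $t$, with $t\cap\mathcal X=x$ and $(s,t)\in\rho^s$. A player who cannot move loses, and the system wins an infinite play if it satisfies $\varphi$.

A \emph{weighted game structure} (WGS) $G^w$ adds weights $w:\rho^s\to\mathbb Z$. Fix a bound $c\in\N\cup\{+\infty\}$ and a credit $c_0\in\N$ with $c_0\le c$. The \emph{level} starts at $c_0$, and a transition of weight $a$ changes it from $x$ to $\min\{c,x+a\}$. The system \emph{wins from $s$ w.r.t.\ $c$ for $c_0$} if it has a strategy under which it wins every play from $s$ and the level is never negative. This property is preserved when $c$ or $c_0$ is increased.

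Let $e_c(s)$ be the least such $c_0$, or $+\infty$ if there is none. A finite bound $c$ is \emph{sufficient} if $e_c=e_\infty$. Every bound above a sufficient one is sufficient.

\subsection{\texorpdfstring{$\mu$}{mu}-Calculus Over Game Structures}

Formulas are generated by
\[
\psi::= v\mid\neg v\mid X\mid\psi\vee\psi\mid\psi\wedge\psi\mid\pre\psi\mid\mu X\psi\mid\nu X\psi ,
\]
where $v\in\V$ and each relational variable $X$ is bound at most once. The semantics $\sem{\psi}^G\subseteq2^{\V}$ is the usual one, where $\pre\psi$ holds in the states from which the system can answer every legal input by a transition into $\sem\psi^G$. A closed formula $\psi$ \emph{matches} $\varphi$ if $\sem\psi^G$ is the winning region of the system in every GS $G$ with condition $\varphi$. As in~\cite{AMPR20}, this includes GSs with additional variables that $\varphi$ ignores.

Say that $Y$ \emph{depends on} $X$ if $X$ is free in the subformula $\mu Y\xi$ or $\nu Y\xi$ that binds $Y$, and close this relation transitively. The \emph{alternation depth} is the largest length of a sequence of variables, alternately bound by $\mu$ and $\nu$, each of which depends on its predecessor~\cite{BW18}. This is at most the inductively defined depth of~\cite[Chapter~10]{GTW02}, which is used in~\cite{AMPR20}. The two agree on the formulas of Sect.~\ref{sec:lower}, so our results hold for both notions.

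\subsection{Loops, Chains, and Muller Conditions}

Consider a family of non-empty sets, each of which is \emph{accepting} or \emph{rejecting}. A \emph{chain of length $h\ge0$} is a sequence
\[
A_1\supseteq R_1\supseteq A_2\supseteq R_2\supseteq\dots\supseteq A_h\supseteq R_h
\]
of accepting sets $A_i$ and rejecting sets $R_i$.

A \emph{Muller condition} $\F$ declares each non-empty subset of a finite set $\Gamma$ of colors accepting or rejecting. We write $h(\F)$ for the largest length of a chain. A WGS \emph{has the condition $\F$} if, for some coloring of its states, $\varphi$ says that the set of colors seen infinitely often is accepting.

A \emph{loop} of a directed multigraph is the edge set of a non-empty closed walk, and $V(C)$ is the set of vertices on the loop $C$. In a finite graph, the edges that an infinite path takes infinitely often form a loop. A \emph{deterministic Muller automaton} $\A$ has a total transition function and declares each of its loops accepting or rejecting. We write $h(\A)$ for the largest length of a chain of loops. Every $\omega$-regular condition is recognized by such an automaton~\cite{GTW02}.

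\section{Sufficient Upper Bounds}\label{sec:upper}

In this section we prove the following two theorems. Here $K\in\N$ only has to bound the consumption; positive weights are arbitrary.

\begin{thm}\label{thm:main}
Let $G^w$ be a WGS with $N$ states and weights at least $-K$. Let $\psi$ be a closed formula that matches its condition and has alternation depth $d$ and $r$ occurrences of $\pre$. Whenever the system wins from a state w.r.t.\ $+\infty$ for a credit $c_0$, it wins from that state w.r.t.\ $(\half+1)rNK$ for the credit $\min\{c_0,rNK\}$.
\end{thm}

\begin{thm}\label{thm:muller}
Let $G^w$ be a WGS with $N$ states and weights at least $-K$.
\begin{enumerate}
\item If $G^w$ has the Muller condition $\F$, then $(h(\F)+1)(N-1)K$ is sufficient.
\item If its condition is recognized by a deterministic Muller automaton $\A$ with $q$ states, then $((h(\A)+1)qN-1)K$ is sufficient.
\end{enumerate}
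\end{thm}

Sect.~\ref{sec:emg} states the lemma on which both proofs rest. Sect.~\ref{sec:mullerproof} and Sect.~\ref{sec:mainproof} derive the theorems from it.

\subsection{Energy Muller Games}\label{sec:emg}

\begin{defi}[Energy Muller game]
An \emph{energy Muller game} $G$ consists of the following components:
\begin{enumerate}
\item A finite directed multigraph $(V,E)$, $V\neq\emptyset$, with weights $w:E\to\mathbb Z$.
\item For each state $v\in V$, a set of \emph{moves}, each of which is a set of edges that leave $v$.
\item A classification of the loops as accepting or rejecting.
\end{enumerate}
In each step, the environment picks a move of the current state, and the system picks an edge of that move. A player who has nothing to pick loses. The system wins an infinite play if the loop of edges taken infinitely often is accepting. Levels, $e_c$, and sufficient bounds are defined as in Sect.~\ref{sec:wgs}.
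\end{defi}

A \emph{cost function} is a map $\kappa:V\to\N$ such that every edge that leaves $v$ has weight at least $-\kappa(v)$. For non-empty $U\subseteq V$, let
\[
\kappa(U)=\sum_{v\in U}\kappa(v),\qquad
\kappa^-(U)=\kappa(U)-\min_{v\in U}\kappa(v),\qquad
\lambda(G)=\max\sum_{i=1}^h\kappa(V(R_i)).
\]
The maximum ranges over all chains $A_1\supseteq R_1\supseteq\dots\supseteq A_h\supseteq R_h$ of loops of $G$, including the empty chain.

\begin{lem}\label{lem:key}
Let $G$ be an energy Muller game with a cost function $\kappa$.
\begin{enumerate}
\item Every finite value of $e_\infty$ is at most $\kappa^-(V)$.
\item The bound $\kappa^-(V)+\lambda(G)$ is sufficient.
\end{enumerate}
\end{lem}

Lem.~\ref{lem:key} strengthens~\cite[Lem.~4.3]{AMPR20} in three ways. States that consume nothing are not counted. Capacity is charged once for each pair of an accepting and a rejecting loop, and not once for each priority. Finally, Muller conditions are handled directly, without the blow-up of a translation to parity. The proofs in~\cite{CD12,AMPR20} recharge with a memoryless good-for-energy strategy, a notion specific to parity. We recharge with an arbitrary winning strategy of the unbounded game: either it fills the battery, or the truncation never affects it. The proof is in Appx.~\ref{app:key}.

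Suppose that a game has $n$ states and weights at least $-K$, and that the acceptance of a loop $C$ depends only on $V(C)$. Then the sets of states along a chain decrease strictly, so $|V(R_i)|\le n-2i+1$. Take $\kappa\equiv K$. If the longest chain has length $h$, Lem.~\ref{lem:key} gives the sufficient bound
\begin{equation}\label{eq:statebased}
\Big(n-1+\sum_{i=1}^h(n-2i+1)\Big)K=\big(n-1+h(n-h)\big)K\le(h+1)(n-1)K .
\end{equation}

This applies to \emph{energy parity games}~\cite{CD12}. In these, each state has a priority and an owner who picks the next edge, and the least priority seen infinitely often must be even. A strategy has \emph{memory $M$} if it is implemented by a transducer with $M$ states that reads the edges of the play.

\begin{cor}\label{cor:parity}
Consider an energy parity game with $n$ states, $d$ different priorities, and weights at least $-K$, and let $h=\half$. Then $b=(n-1+h(n-h))K$ is sufficient. If the system wins from a state w.r.t.\ $+\infty$ for $c_0$, then it does so with memory $b+1$.
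\end{cor}

\begin{proof}
Give each system state one move that contains all its edges, and each environment state one singleton move per edge. The least priorities of the loops of a chain are pairwise different, so chains have length at most $h$. Since $h\le n/2$ and $x(n-x)$ increases up to $n/2$, the first claim follows from Eq.~\ref{eq:statebased}.

For the second claim we argue as in~\cite{AMPR20}. Recording the level under $b$ in the state, with negative levels losing, gives a parity game. It has a memoryless winning strategy~\cite{EJ91}, which the system implements by storing a level in $[0,b]$, initially $\min\{c_0,b\}$. The unbounded level is never below the stored one.
\end{proof}

\subsection{Bounds That Do Not Depend on a Formula}\label{sec:mullerproof}

\begin{proof}[Proof of Thm.~\ref{thm:muller}]
(1) View $G^w$ as an energy Muller game on $2^{\V}$. The edges are the transitions, and each legal input gives the move that consists of the transitions answering it. A chain of loops yields a chain of sets of colors of the same length. Hence Eq.~\ref{eq:statebased} applies with $n=N$ and $h\le h(\F)$.

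(2) Form the product with $\A$, whose transition function we call $\delta$. A transition $(s,t)$ gives an edge of the same weight from $(s,p)$ to $(t,\delta(p,s))$, for each state $p$ of $\A$. Moves are as in (1). A loop of the product projects to a loop of $\A$, from which it inherits its classification. Thus chains have length at most $h(\A)$. Playing from $s$ in $G^w$ is the same as playing from $(s,p_0)$ in the product, where $p_0$ is initial. Now apply Lem.~\ref{lem:key} with $\kappa\equiv K$.
\end{proof}

The value $h(\F)$ is small for the common conditions. For parity with $d$ priorities it is at most $\half$, as above. For a Streett condition with $k$ pairs it is at most $k$: if $R_i$ and $R_j$, $i<j$, violated the same pair, then so would the set $A_j$ between them. Dually, it is at most $k$ for $k$ Rabin pairs.

For GR(1), a set is rejecting if it meets all assumptions and misses some guarantee. A set between two rejecting sets is therefore rejecting, so $h(\F)\le1$ and $2(N-1)K$ is sufficient.

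\subsection{Reducing Weighted Game Structures to Energy Muller Games}\label{sec:mainproof}

To prove Thm.~\ref{thm:main}, we apply Lem.~\ref{lem:key} to the model checking game of $\psi$. We identify subformulas with nodes of the syntax tree, and call the nodes $\mu X\xi$ and $\nu X\xi$ \emph{binders}.

\begin{defi}[The game $G^w\times\psi$]\label{def:product}
The states are the pairs $(s,\xi)$ of a state of $G^w$ and a node of $\psi$. The moves of $(s,\xi)$ are as follows.
\begin{itemize}
\item If $\xi$ is a literal, there is no move if $s\models\xi$, and only the empty move otherwise.
\item If $\xi=\xi_1\vee\xi_2$, there is one move, with edges to $(s,\xi_1)$ and $(s,\xi_2)$. If $\xi=\xi_1\wedge\xi_2$, each of these two edges is a move by itself.
\item If $\xi$ is a binder or a relational variable, there is one move with one edge, to $(s,\xi')$. Here $\xi'$ is the body of the binder, or the binder of the variable, respectively.
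\item If $\xi=\pre\xi'$, there is a move for each legal input. It has an edge to $(t,\xi')$, of weight $w(s,t)$, for each transition $(s,t)$ that answers this input.
\end{itemize}
All other weights are $0$. A walk can leave a subtree of $\psi$ only by jumping to a binder above its root. So among the nodes that occur in a loop, the one closest to the root is a binder and an ancestor of all the others. We call it the \emph{top} of the loop. A loop is accepting if its top is a $\nu$-binder.
\end{defi}

For an unweighted GS $G$, define $G\times\psi$ in the same way without weights. The model checking theorem~\cite{EJ91,BW18} states that
\begin{equation}\label{eq:mc}
s\in\sem\psi^G\quad\Longleftrightarrow\quad\text{the system wins $G\times\psi$ from $(s,\psi)$.}
\end{equation}
It is usually phrased for $\Box$ and $\Diamond$. To obtain this form, insert a vertex for each pair of a state and an input, and read $\pre$ as $\Box\Diamond$; see~\cite[Appx.~C]{AMPR20}.

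\begin{lem}\label{lem:transfer}
For finite $c$ and $c_0\in[0,c]$, the system wins $G^w$ from $s$ w.r.t.\ $c$ for $c_0$ iff it wins $G^w\times\psi$ from $(s,\psi)$ w.r.t.\ $c$ for $c_0$.
\end{lem}

\begin{proof}
Let $G_c$ be the GS that extends $G^w$ by outputs which store a number in $[0,c]$. It has a transition from $(s,x)$ to $(t,x')$ iff $(s,t)\in\rho^s$ and $x'=\min\{c,x+w(s,t)\}\ge0$. Its legal inputs and its condition are those of $G^w$.

The first statement of the lemma says that the system wins $G_c$ from $(s,c_0)$. As $\psi$ matches $\varphi$, by Eq.~\ref{eq:mc} this holds iff the system wins $G_c\times\psi$ from $((s,c_0),\psi)$. That game is $G^w\times\psi$ with the level recorded in the state, and with the edges that would make it negative removed. Winning it is the second statement.
\end{proof}

\begin{lem}\label{lem:depth}
Every chain of loops of $G^w\times\psi$ has length at most $\half$.
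\end{lem}

\begin{proof}
Let $C\supseteq C'$ be loops, exactly one of them accepting, with tops $\beta$ and $\beta'$. These are binders of opposite kinds, and $\beta$ is a proper ancestor of $\beta'$. The loop $C$ gives a walk from $\beta'$ to $\beta$ inside the subtree of $\beta$. When this walk first leaves the subtree of $\beta'$, it jumps from a variable that is free in $\beta'$ to the binder of that variable, a proper ancestor of $\beta'$. We repeat this argument from the new binder until we reach $\beta$. Hence the variable of $\beta'$ depends on the variable of $\beta$.

The tops of a chain of length $h$ therefore form an alternating sequence of $2h$ dependent variables, and $2h\le d$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $H=G^w\times\psi$ and $b=(\half+1)rNK$. Let $\kappa$ be $K$ on the $rN$ states of the form $(s,\pre\xi)$, and $0$ elsewhere. This is a cost function of total value $rNK$, and $\lambda(H)\le\half rNK$ by Lem.~\ref{lem:depth}. By Lem.~\ref{lem:key}, $b$ is sufficient for $H$, and the finite values of $e^H_\infty$ are at most $rNK$.

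By Thm.~\ref{thm:muller}(2), some finite $c\ge b$ is sufficient for $G^w$. Applying Lem.~\ref{lem:transfer} to $c$ and to $b$, we obtain
\[
e^{G^w}_\infty(s)=e^{G^w}_c(s)=e^H_c(s,\psi)=e^H_\infty(s,\psi)=e^H_b(s,\psi)=e^{G^w}_b(s).
\]
If the system wins from $s$ w.r.t.\ $+\infty$ for $c_0$, this common value is at most $\min\{c_0,rNK\}$.
\end{proof}

For finite $c$, evaluating $\psi$ in the energy $\mu$-calculus computes $e_c$ in $O((N(c+1))^{\half+1})$ symbolic steps~\cite[Thm.~3.6, Sect.~4.1]{AMPR20}. For a fixed formula and $K\ge1$, Thm.~\ref{thm:main} thus lowers the resulting estimate for computing $e_\infty$ from $O((N^3K)^{\half+1})$ to $O((N^2K)^{\half+1})$, with no change to the algorithm.

\section{Matching Lower Bounds}\label{sec:lower}

We now show that the bounds of Sect.~\ref{sec:upper} are asymptotically optimal. Say that a game \emph{requires capacity $b$} if, from some state, the system wins w.r.t.\ $b$ for some credit, and loses w.r.t.\ every smaller bound for all credits. Then no bound below $b$ is sufficient. Throughout this section $K\ge1$, and all games have weights in $[-K,K]$.

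\begin{thm}\label{thm:lower}
Let $h,r,k\ge1$, and let $N\ge2^{k+3}h$ be a power of two. There are a WGS with $N$ states and a closed formula that matches its condition, with alternation depth $2h$, $r$ occurrences of $\pre$, and length $O(kr+h)$, such that the WGS requires capacity
\[(1-2^{-k})(h+1)\,rNK .\]
Moreover, $e_\infty(s)=(1-2^{-k})rNK$ for some state $s$.
\end{thm}

For large $k$, both numbers approach those of Thm.~\ref{thm:main}. For $k=1$ and $r\ge h$, the capacity is $\Omega(dmNK)$. So the product of the depth $d$ and the length $m$ in Eq.~\ref{eq:old} cannot be avoided either.

\begin{thm}\label{thm:paritylower}
Let $h\ge1$, $n\ge2h+2$, and $b=(h+1)(n-2h+1)K$. There is an energy parity game with $n$ states and $2h$ priorities that requires capacity $b$. From one of its winning states, every strategy that wins w.r.t.\ $+\infty$, for any credit, needs memory at least $b+1$.
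\end{thm}

\begin{thm}\label{thm:mullerlower}
Let $\F$ be a Muller condition over $\Gamma$, and let $h=h(\F)$. For every large enough power of two $N$, some WGS with $N$ states and the condition $\F$ requires a capacity of at least $(h+1)(N-(2h+1)|\Gamma|)K$.
\end{thm}

The three proofs implement the same game, which we analyze first.

\subsection{The Request Game}

\begin{defi}[Request game]
For $h,L\ge1$, the game $Q(h,L)$ is played in rounds. In each round, the environment issues a \emph{request} $j\in[0,h-1]$, the system \emph{grants} or \emph{denies} it, and the level decreases by $L$. After a denial, and only then, the system may add any finite amount to the level, subject to truncation. The system wins if the level is never negative and
\begin{itemize}
\item[$(*)$] the least request that is issued infinitely often is granted infinitely often.
\end{itemize}
\end{defi}

If a grant of $j$ has priority $2j$ and a denial has priority $2j+1$, then $(*)$ is the parity condition.

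\begin{lem}\label{lem:request}
\leavevmode
\begin{enumerate}
\item The system wins $Q(h,L)$ w.r.t.\ $(h+1)L$ for the credit $L$.
\item The environment has a strategy, independent of the level, under which every play that satisfies $(*)$ has $h$ consecutive grants.
\end{enumerate}
Hence $Q(h,L)$ requires capacity $(h+1)L$, and its minimum credit w.r.t.\ $+\infty$ is $L$.
\end{lem}

\begin{proof}
(1) The system recharges to $(h+1)L$ after every denial. In a round that leaves the level at $iL$ before any recharge, it grants $j$ iff $j<i$. A grant thus leaves at least $L$ for the next round, so $i\in[0,h]$ in all rounds.

Let $j$ be the least request issued infinitely often. Consider a denial of $j$ that is late enough for the preceding request $j'$ to be at least $j$. In this round $i\le j<h$. A round that follows a denial has $i=h$, so $j'$ was granted, leaving the level $(i+1)L$. Hence $j\le j'<i+1\le j+1$, and $j'=j$. Every late denial of $j$ thus directly follows a grant of $j$, and $(*)$ holds.

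(2) Let $t$ be the number of grants since the last denial, or since the start if there has been no denial. While $t<h$, the environment requests $h-1-t$. Suppose that $t$ never reaches $h$, and let $t^*$ be the largest value it has at the start of infinitely many rounds. The least request issued infinitely often is $h-1-t^*$. Each grant of it raises $t$ to $t^*+1$, so it is granted only finitely often, and $(*)$ fails.

Finally, $h$ consecutive grants and the round after them consume $(h+1)L$ with no recharge in between, and the first round of any play consumes $L$.
\end{proof}

\subsection{Energy Parity Games}

\begin{proof}[Proof of Thm.~\ref{thm:paritylower}]
Let $\ell=n-2h-1$. The states are $u_1,\dots,u_\ell$, $f$, and $\req_j,\yes_j$ for $j\in[0,h-1]$. The environment owns $u_\ell$, and the system owns the rest. There is a self-loop of weight $1$ at $f$. The other edges have weight $-K$:
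\[
f\to u_1\to\dots\to u_\ell\to\req_j,\qquad \req_j\to\yes_j\to u_1,\qquad\req_j\to f .
\]
The priority of $\yes_j$ is $2j$, that of $\req_j$ is $2j+1$, and all other priorities are $2h-1$.

Start at $f$. A round begins with an edge into $u_1$, and ends $\ell+2$ edges later at $\yes_j$ (a grant) or at $f$ (a denial). Staying at $f$ forever loses, and on all other plays the parity condition is $(*)$. So this game is $Q(h,L)$ with $L=(\ell+2)K=(n-2h+1)K$, and it requires capacity $b=(h+1)L$.

Now take a finite-memory strategy that wins from $f$ w.r.t.\ $+\infty$. Consider the graph of all pairs of a state and a memory value that are reachable under it. All its infinite paths satisfy the parity condition, and all its closed walks have non-negative weight. Let $B$ be a strongly connected component that no edge leaves. Since staying at $f$ loses, some round begins in $B$. From there, Lem.~\ref{lem:request}(2) yields a path in $B$ of weight $-b$.

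A simple path in $B$ from the end of this path back to its start must have weight at least $b$. It therefore takes the self-loop of $f$ at least $b$ times, and so it visits at least $b+1$ different pairs with the state $f$.
\end{proof}

For $h=1$, the environment has no choice and $b=2(n-1)K$, as in the example of~\cite{CD12}. If $n=N\ge4$ is a power of two, this game is a WGS without inputs that has a B\"uchi condition. So our bound $2(N-1)K$ for GR(1) is exact. Taking $h=\lfloor n/4\rfloor$ and using Cor.~\ref{cor:parity}, we also see that with an unrestricted number of priorities, the worst-case capacity and memory are $\Theta(n^2K)$.

\subsection{Weighted Game Structures}

To obtain the factor $r$, we make every round consist of $r$ laps along the same path. The laps are counted by the condition, and the environment can expose a system that recharges too early.

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
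Let $p=\lceil\log_2h\rceil$. The inputs are $g,x_1,\dots,x_p$. The outputs are $y,z_1,\dots,z_k$, and as many further variables as are needed to have $N$ states. This is possible because $2^{p+k+2}\le N$.

Let $\zeta=\bigwedge_iz_i$ and $\bar\zeta=\bigvee_i\neg z_i$. A state is \emph{plain} if it satisfies $\bar\zeta$, an \emph{audit} if it satisfies $\zeta\wedge g$, and a \emph{tick} if it satisfies $\zeta\wedge\neg g$. For a state $t$, let $j(t)$ be the minimum of $h-1$ and the binary value of $x_1,\dots,x_p$. Let $\pi(t)$ be $2j(t)+1$ if $t\models y$, and $2j(t)$ otherwise.

\smallskip\noindent\textbf{Step 1: The condition.}
An automaton with a counter $i\in[1,r]$, initially $1$, reads the states of the play after the first one, and emits a priority for each.
\begin{itemize}
\item On a plain state, it keeps $i$ and emits $2h-1$.
\item On an audit, it keeps $i$. It emits $0$ if $i=1$, and $2h-1$ otherwise.
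\item On a tick $t$, if $i<r$, it increments $i$ and emits $2h-1$. If $i=r$, it resets $i$ to $1$ and emits $\pi(t)$.
\end{itemize}
The condition $\varphi$ says that the least priority emitted infinitely often is even.

\smallskip\noindent\textbf{Step 2: The formula.}
Let $\xi_{r+1}$ be a complete decision tree over $x_1,\dots,x_p,y$, built from tests $(v\wedge\cdot)\vee(\neg v\wedge\cdot)$, in which a state $t$ reaches the leaf $X_{\pi(t)}$. Its length is $O(h)$. Let $T_1$ stand for $X_0$, and $T_i$ for $Y_i$ if $i>1$. For $i=r,\dots,1$, let
\[
\xi_i=\mu Y_i\,\pre\Big((\bar\zeta\wedge Y_i)\vee\big(\zeta\wedge((g\wedge T_i)\vee(\neg g\wedge\xi_{i+1}))\big)\Big),
\]
and let $\psi=\nu X_0\,\mu X_1\cdots\nu X_{2h-2}\,\mu X_{2h-1}\,\xi_1$. This formula has the stated length, alternation depth, and number of modal operators.

To see that $\psi$ matches $\varphi$, consider $G\times\psi$ for any GS $G$. Apart from the guards themselves, every disjunction is between two conjunctions with complementary propositional guards. The system loses if it picks the side with the false guard, and the environment loses if it challenges a true guard. So the only real choices are those at the modal nodes. They are the choices of $G$, with the same deadlocks.

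The play is at the modal node of $\xi_i$ exactly when the counter is $i$. On the way to the next modal node, either it passes through a leaf $X_a$ and the priority $a$ is emitted, or it passes through no such leaf and $2h-1$ is emitted. If some $X_a$ is passed infinitely often, then the least such $a$ is the least priority emitted infinitely often, and the binder of $X_a$ is the top of the resulting loop. Otherwise that priority is $2h-1$, and the top is some $\mu Y_i$. In both cases the loop is accepting iff $\varphi$ holds. By Eq.~\ref{eq:mc}, $\psi$ matches $\varphi$.

\smallskip\noindent\textbf{Step 3: The game.}
Name the plain states $f,u_1,\dots,u_\ell$, so that $\ell+1=(1-2^{-k})N$. Choose the names so that $f$ and $u_1$ have the same input, with $g$ false. For $j\in[0,h-1]$, choose ticks $\yes_j$ and $\no_j$ with the same input and with $\pi(\yes_j)=2j$ and $\pi(\no_j)=2j+1$. Choose an audit $o$. The relation $\rho^s$ consists of the following transitions:
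\begin{align*}
\text{weight $-K$:}\quad& f\to u_1,\quad \yes_j\to u_1,\quad u_i\to u_{i+1}\ (i<\ell),\quad u_\ell\to\yes_j,\quad u_\ell\to\no_j;\\
\text{weight $0$:}\quad&\no_j\to f,\quad\no_j\to o,\quad o\to o;\\
\text{weight $1$:}\quad& f\to f .
\end{align*}
The legal inputs in a state are the inputs of its successors. Thus at $u_\ell$, the environment chooses $j$, and the system chooses between $\yes_j$ and $\no_j$. The environment decides at $\no_j$, and the system decides at $f$.

Start at $f$. A \emph{lap} begins with a transition into $u_1$ and ends at the next tick; it consumes $(\ell+1)K$. Group the laps into rounds of $r$. The counter is $1$ after a lap iff that lap is the last of its round.

If the system picks $\no_j$ in any other lap, the environment wins by moving to $o$. If it picks $\no_j$ in the last lap, then moving to $o$ makes the play satisfy $\varphi$ with no further consumption, so this never helps the environment. Staying at $f$ forever violates $\varphi$. With these options excluded, the game is $Q(h,L)$ for $L=r(\ell+1)K$, where the request and the answer are those of the last lap of each round. Lem.~\ref{lem:request} gives both claims.
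\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:mullerlower}]
For $h=0$, take a path through all states, with weights $-K$, that ends in a deadlock for the environment. It requires capacity $(N-1)K$.

For $h\ge1$, fix a chain $A_1\supseteq R_1\supseteq\dots\supseteq A_h\supseteq R_h$ of $\F$. Take the graph of Step~3 without $o$, and modify it as follows.
\begin{itemize}
\item Replace $\yes_j$ by a path with one state for each color of $A_{j+1}$, and $\no_j$ by a path with one state for each color of $R_{j+1}$. The edges of these paths have weight $0$.
\item Replace the self-loop of $f$ by a cycle through $f$ with one state for each color of $R_h$. One of its edges has weight $1$, and the others have weight $0$.
\item Give all $u_i$ one color from $R_h$, and choose $\ell$ so that there are $N$ states in total. Then $\ell\ge N-(2h+1)|\Gamma|$.
\end{itemize}
Encode the states with $\lceil\log_2h\rceil$ input variables. The first states of the two paths for $j$ get the input $j$, and the two successors of $f$ get the input $0$. For large $N$ there are enough assignments with each input. The other states are encoded arbitrarily, and the legal inputs are again those of the successors.

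Staying on the cycle forever yields the rejecting set $R_h$. On any other play, let $j$ be the least request issued infinitely often. The set of colors seen infinitely often is $A_{j+1}$ if $j$ is granted infinitely often, and $R_{j+1}$ otherwise. So the game from $f$ is $Q(h,(\ell+1)K)$, and Lem.~\ref{lem:request} applies.
\end{proof}

\section{Conclusion}

The energy $\mu$-calculus computes the minimum credits of an unbounded game when it is evaluated with the bound $(\half+1)rNK$. For $d\ge2$, no bound in terms of $d$, $r$, $N$, and $K$ has a smaller leading constant. Particular conditions can need much less, and for a Muller condition $\F$ the worst-case leading term is $(h(\F)+1)NK$. In energy parity games, both capacity and memory must grow with the number of priorities.

\subsection*{Future Work}
We have not determined the leading constant for an individual $\omega$-regular condition that is not a Muller condition. For energy parity games, Cor.~\ref{cor:parity} and Thm.~\ref{thm:paritylower} differ by $(h-1)(h+2)K$, so the exact value remains open for four or more priorities.

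\appendix

\section{Proof of Lem.~\ref{lem:key}}\label{app:key}

Let $W=\{v\in V\mid e_\infty(v)<+\infty\}$, $\gamma=\kappa^-(V)$, and $b=\gamma+\lambda(G)$. Both parts of the lemma are trivial if $W=\emptyset$, so we assume $W\ne\emptyset$. We use two simple claims.

\begin{clm}\label{clm:residual}
Suppose that a strategy wins w.r.t.\ $+\infty$ from some state for some credit, and that a prefix consistent with it ends in $u$ with level $y$. Then the remainder of the strategy wins from $u$ w.r.t.\ $+\infty$ for $y$. In particular, $u\in W$ and $y\ge e_\infty(u)$.
\end{clm}

This holds because removing a finite prefix does not change the edges taken infinitely often. For the same reason, the system may switch to another winning strategy in the course of a play.

\begin{clm}\label{clm:shift}
Suppose that the levels of a path are non-negative under the finite bound $c'$ and the credit $x'$. Let $z\ge0$, $c\ge c'+z$, and $x'+z\le x\le c$. Then its levels are at least $z$ under the bound $c$ and the credit $x$.
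\end{clm}

This claim, a form of which appears in~\cite[Appx.~B]{AMPR20}, follows by induction on the path from $\min\{c,y+z+a\}\ge\min\{c',y+a\}+z$.

\subsection{Part 1: The Initial Credit}

Write $e=e_\infty$. We enumerate $W$ as $v_1,v_2,\dots$ so that
\[
e(v_i)\le\kappa(v_2)+\dots+\kappa(v_i)\qquad\text{for all $i$.}
\]
This suffices, since the right-hand side is at most $\kappa(V)-\kappa(v_1)\le\gamma$.

Some $v_1\in W$ has $e(v_1)=0$. Otherwise, by Claim~\ref{clm:residual}, a winning strategy would keep the level at least $1$, and a minimum credit could be decreased.

Suppose that $v_1,\dots,v_i$ have been chosen, and that $S=W\setminus\{v_1,\dots,v_i\}$ is not empty. Let $a=\kappa(v_2)+\dots+\kappa(v_i)$. We need a state $u\in S$ with $e(u)\le a+\kappa(u)$. Assume that there is none.

Take $v\in S$ and a strategy that wins from $v$ for $e(v)$, and play it with the credit $e(v)-1$. As long as the play is in $S$, the level at a state $u$ is at least $e(u)-1\ge a+\kappa(u)$, by Claim~\ref{clm:residual}. So the level after the next edge is at least $a\ge0$. If the play leaves $S$, it enters some $v_j$, $j\le i$, with a level of at least $a\ge e(v_j)$, and the system switches to a winning strategy from $v_j$. Thus the system wins from $v$ for $e(v)-1$, a contradiction. \qed

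\subsection{Part 2: The Upper Bound}

It suffices to prove the following statement:
\begin{itemize}
\item[$(\dagger)$] From every state of $W$, the system wins w.r.t.\ $b$ for the credit $b$.
\end{itemize}
Indeed, let $v\in W$. By Part~1, $e_\infty(v)\le b$. Starting with the credit $e_\infty(v)$, the system follows a strategy that wins w.r.t.\ $+\infty$ until the level under $b$ equals $b$. Before that moment nothing is truncated. If the moment comes, the play is in $W$ by Claim~\ref{clm:residual}, and $(\dagger)$ applies. Hence $e_b(v)=e_\infty(v)$. Outside $W$, both values are $+\infty$.

Let $E_\circ$ be the set of edges that lie on a loop. We prove Part~2 for all games and cost functions by induction on $|E_\circ|$, using the following smaller games.

\begin{defi}[Subgames with exits]
Let $\emptyset\ne U\subseteq V$, $C\subseteq E$, and $Z\subseteq V$. The game $G[U,C,Z]$ has the states $U$ and, if $Z\neq\emptyset$, a new state $\top$ with no moves and $\kappa(\top)=0$. The edges of $C$ with both ends in $U$ are kept. Every other edge from $U$ to $Z$ is redirected to $\top$ with its weight unchanged, and is called an \emph{exit}. All remaining edges are deleted from the graph and from the moves, which may become empty. Loops keep their classification.
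\end{defi}

The loops of $G[U,C,Z]$ are loops of $G$ contained in $C$. Hence $\lambda(G[U,C,Z])\le\lambda(G)$, and the induction hypothesis applies whenever $C\subsetneq E_\circ$. The value of $\kappa^-$ on the states of the subgame is $\kappa(U)$ if $Z\ne\emptyset$, and $\kappa^-(U)$ otherwise. A winning strategy of the subgame can be followed in $G$ until it takes an exit.

\medskip\noindent\textbf{Case 1: There is no rejecting loop.}
This covers the base case $E_\circ=\emptyset$. In a state $v\in W$, the system answers each move with the first answer of a strategy that wins from $v$ w.r.t.\ $+\infty$ for $e_\infty(v)$. By Claim~\ref{clm:residual}, this is an edge to some $u\in W$ whose weight $a$ satisfies $e_\infty(v)+a\ge e_\infty(u)$. Since also $b\ge e_\infty(u)$, the level at each visited state $u$ is at least $e_\infty(u)$. All loops are accepting, so $(\dagger)$ holds.

\medskip\noindent\textbf{Case 2: There is a rejecting loop, and $E_\circ$ is an accepting loop.}
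Let $D_1,\dots,D_t$ be the rejecting loops, and let $G_i=G[V(D_i),D_i,W]$. Each $D_i$ is a proper subset of $E_\circ$. Placing $E_\circ\supseteq D_i$ in front of a chain of $G_i$ gives a chain of $G$, so
\[
\kappa(V(D_i))+\lambda(G_i)\le\lambda(G).
\]
By the induction hypothesis, $\lambda(G)$ is therefore sufficient for $G_i$.

Let $v\in W\cap V(D_i)$. A strategy that wins $G$ from $v$ w.r.t.\ $+\infty$ stays in $W$. So its first edge outside $D_i$, if there is one, is an exit, and it also wins $G_i$. It follows that some strategy $\sigma_{i,v}$ wins $G_i$ from $v$ w.r.t.\ $\lambda(G)$ for the credit $\lambda(G)$.

\begin{strategy}\label{str:stages}
The system runs stages $i=1,\dots,t$ in cyclic order. Each stage starts in a state $v\in W$ with level $b$.
\begin{description}
\item[Phase 1] If $v\in V(D_i)$, follow $\sigma_{i,v}$ until an exit has been taken. Otherwise skip this phase.
\item[Phase 2] Follow a strategy that wins from the current state w.r.t.\ $+\infty$ for the credit $\gamma$. End the stage after the first step that leaves the level at $b$.
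\end{description}
\end{strategy}

By Claim~\ref{clm:shift}, the level is at least $b-\lambda(G)=\gamma$ throughout Phase~1, including after the exit. Exits lead into $W$. So Phase~2 starts in $W$ with a level of at least $\gamma$, and the strategy it needs exists by Part~1. In Phase~2, nothing is truncated before the last step. Hence the level stays non-negative, and if the phase ends, it ends in $W$ with level $b$.

If a play ends during some phase, or stays in one phase forever, the system wins because the strategy of that phase does. Otherwise, each stage is completed infinitely often. A completed stage $i$ takes an edge outside $D_i$: the exit if $v\in V(D_i)$, and the first edge of Phase~2 if not. So the loop of edges taken infinitely often differs from every $D_i$, and it is accepting. Thus Strategy~\ref{str:stages} proves $(\dagger)$.

\medskip\noindent\textbf{Case 3: There is a rejecting loop, and $E_\circ$ is not an accepting loop.}
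Let $\mathcal C$ consist of $\emptyset$ and all accepting loops. Its members are proper subsets of $E_\circ$. We grow a set $Z\subseteq W$ together with a number $z$, starting from $Z=\emptyset$ and $z=0$. Once $Z$ is non-empty, we maintain the following invariant:
\begin{itemize}
\item[(I)] $z\le\kappa(Z)-\min_V\kappa$, and from every state of $Z$ the system wins w.r.t.\ $b$ for $z$.
\end{itemize}
When $Z=W$, this implies $(\dagger)$. Suppose that $Z\ne W$.

For $C\in\mathcal C$, call $v\in W\setminus Z$ \emph{$C$-good} if some strategy wins from $v$ w.r.t.\ $+\infty$, for some credit, and ensures that until $Z$ is visited, every edge taken belongs to $C$ or enters $Z$.

\begin{clm}\label{clm:good}
For some $C\in\mathcal C$ there is a $C$-good state.
\end{clm}

\begin{proof}
Suppose not, and fix a strategy $\sigma$ that wins w.r.t.\ $+\infty$ from a state of $W\setminus Z$. Take $C\in\mathcal C$ and a prefix that is consistent with $\sigma$ and avoids $Z$. By Claim~\ref{clm:residual}, the remainder of $\sigma$ wins from the last state of the prefix, which is not $C$-good. So the prefix has a proper extension that is consistent with $\sigma$, avoids $Z$, and ends with an edge outside $C$.

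Extend in this way forever, taking the members of $\mathcal C$ in cyclic order. In the resulting play, the loop of edges taken infinitely often is contained in no member of $\mathcal C$. It is therefore rejecting, which contradicts the choice of $\sigma$.
\end{proof}

Take $C$ as in Claim~\ref{clm:good}, let $U$ be the set of all $C$-good states, and let $G'=G[U,C,Z]$. Consider a strategy that witnesses that $v\in U$ is $C$-good. Every state it visits before $Z$ is $C$-good too, as witnessed by the remainder of the strategy. So it takes only edges of $G'$ up to and including the first exit, and it wins $G'$ from $v$ w.r.t.\ $+\infty$.

Let $\delta=\kappa^-(U)$ if $Z=\emptyset$, and $\delta=\kappa(U)$ otherwise. By Part~1 and the induction hypothesis, the system wins $G'$ from every state of $U$ w.r.t.\ $\delta+\lambda(G)$ for the credit $\delta$. Let $z'=z+\delta$. In both cases,
\[
z'\le\kappa(Z\cup U)-\min_V\kappa\le\gamma,\qquad\text{and hence}\qquad b\ge(\delta+\lambda(G))+z .
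\]

From a state of $U$, with the credit $z'$ and the bound $b$, the system follows its winning strategy of $G'$. By Claim~\ref{clm:shift}, the level stays at least $z$. If no exit is taken, the system wins. Otherwise the play enters $Z$ with a level of at least $z$, and the system wins by (I). From the states of $Z$, it wins for $z'\ge z$ as well. Hence (I) holds for $Z\cup U$ and $z'$. As $U\ne\emptyset$, we reach $Z=W$ after finitely many steps. \qed

\end{document}
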